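\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\Rm}{R^2_{\mathrm{m}}}
\newcommand{\Rd}{R^2_{\mathrm{d}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf A general measure of effect size that guarantees power in finite samples for exact tests with generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample size formulas for generalized linear models (GLMs) are approximations whose accuracy depends on the unknown distribution of the predictors. We give a formula that is a guarantee. It uses one effect size, a pairwise $R^2$ computed from conditional means and variances. For every GLM, every fixed design with categorical adjustors, and every value of the coefficients, the exact conditional test of level $\alpha$ directed at the alternative, with ties broken at random, has power $q$ satisfying
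\[
\sqrt{\alpha(1-q)}\le\Phi\bigl(-\tfrac12\sqrt{nR^2}\bigr)\qquad\text{whenever } nR^2\ge 6.16.
\]
There is no remainder term and no condition on skewness, balance, or event rates. When the two error rates are equal and at most $0.107$, the normal-theory sample size is therefore always sufficient, and no test admits a smaller constant. For unequal error rates the normal-theory constant fails, but at the one-sided $2.5\%$ level it need only be raised by about $3\%$ for $90\%$ power and about $10\%$ for $80\%$ power. We also cover tests without random tie-breaking, including Fisher's exact test, as well as random sampling and randomized studies with arbitrary adjustors. In contrast, no constant turns the Wald effect size, or its recently proposed approximations, into a guarantee.
\end{abstract}

\section{Introduction}

A power and sample size (PSS) calculation is meant to assure an investigator that a study will detect an effect of a stated size. When the analysis uses a generalized linear model (GLM), that assurance usually rests on a normal approximation. A logistic regression may involve a rare exposure, a Poisson regression a very skewed dose, and either may adjust for many small centers. These features degrade the approximation, and little may be known about them when the study is planned.

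Many PSS methods are available for GLMs \citep{whittemore,self,shieh,lyles}. They are asymptotic and typically need the joint distribution of the predictors and adjustors. Even for two proportions, the usual closed formulas for Fisher's exact test are approximations \citep{casagrande,fleiss}. Normal linear regression is different: there, a partial $R^2$ determines power \citep{gatsonis}.

\citet{cochran} sought the same convenience for all GLMs. They proposed two effect sizes that approximate the Wald non-centrality parameter, with small relative error when the coefficients are small. \citet{yuan} carried these measures to quasi-likelihood models, and \citet{vandekar} give a related index. \citet{cochran} found that the error depends on the skewness of the linear predictor, which their measures do not record. Their work leaves open whether any one number can deliver the promised power for \emph{all} designs without a large increase in sample size.

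Existing theory does not settle this. The classical power analysis of permutation tests is asymptotic \citep{hoeffding}, and finite-sample analyses aim at rates rather than sharp constants \citep{albert,kim}. For two simple hypotheses, the sample size \citep{pensia} and the total variation distance between product measures \citep{kontorovich,avital} are understood up to constant factors. In study planning, however, the constant is what determines the cost.

In this paper, we introduce a pairwise $R^2$ and prove that it guarantees the power of exact conditional tests in every finite sample. The measure agrees with the Wald effect size for small effects and needs only conditional means and variances. Once effects are measured on this scale, the normal model is the \emph{worst case} for the product of the two error rates, throughout the range used in planning. We treat fixed designs, random sampling, and randomized studies. We then show how little the constant could be improved, and that the earlier measures admit no such guarantee. Lastly, we revisit the case study of \citet{cochran}.

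\section{A pairwise measure of effect size}

\subsection{Motivation and intuition}

Let $Y$ be a real outcome, $\bX$ a vector of predictors, and $\bZ$ a vector of adjustors. Given the predictors and adjustors, outcomes are independent with density $p(y\mid\bX,\bZ)$, jointly measurable, with respect to a $\sigma$-finite measure. In a GLM,
\[
p(y\mid \bX,\bZ)=\exp\{y\theta-b(\theta)\},\qquad g(\mu)=\bX'\bbe+\bZ'\blam:=\eta,
\]
with mean $\mu=b'(\theta)$ and variance $v=b''(\theta)$. We test $\bbe=0$. Put $w=(\partial\mu/\partial\eta)^2/v$, and let $\eta_z$ be the $w$-weighted least squares projection of $\eta$ on $\bZ$. The Wald effect size and the two approximations of \citet{cochran} are
\[
f^2=\E[w(\eta-\eta_z)^2],\qquad f_\phi^2=\bar w\var(\eta-\eta_z),\qquad f_R^2=\E\bigl[\{\mu-g^{-1}(\eta_z)\}^2/v\bigr],
\]
where $\bar w$ is the weight at the mean $\E[Y]$. A few subjects with extreme $\eta$ or tiny $v$ can make these quantities large, although such subjects may supply little evidence.

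We instead compare two subjects who share the same adjustors. If their independent outcomes have means $\mu,\tilde\mu$ and variances $v,\tilde v$, then
\[
\E[(Y-\tilde Y)^2]=v+\tilde v+(\mu-\tilde\mu)^2 .
\]
The last term is the part explained by their predictors. Its share of the total is at most one, so no pair can contribute without limit. Our measure averages this share over pairs.

\subsection{Definition and interpretation}

Let $\tilde\bX$ be a conditionally independent copy of $\bX$ given $\bZ$. A tilde marks a quantity evaluated at $(\tilde\bX,\bZ)$. With the convention $0/0=0$, define
\begin{equation}\label{eq:Rm}
\Rm:=\E\left[\frac{(\mu-\tilde\mu)^2}{v+\tilde v+(\mu-\tilde\mu)^2}\right].
\end{equation}

This moment version can be sharpened when the outcome densities are specified. For densities $p$ and $\tilde p$, let $A(y,\tilde y)=p(y)\tilde p(\tilde y)$ be the joint density of the two outcomes, and let $B(y,\tilde y)=\tilde p(y)p(\tilde y)$ be the joint density after they are swapped. Define
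\begin{equation}\label{eq:Rd}
r^2(p,\tilde p):=\frac12\iint\frac{(A-B)^2}{A+B},\qquad \Rd:=\E[r^2(p,\tilde p)].
\end{equation}
Thus $r^2$ is Le Cam's divergence between $A$ and $B$. We have
\[
0\le\Rm\le\Rd\le1 ,
\]
and the two versions agree for binary outcomes (Supplementary Text~\ref{app:deriv}). In that case
\[
r^2=\frac{(\mu-\tilde\mu)^2}{\mu(1-\tilde\mu)+\tilde\mu(1-\mu)},
\]
a ratio familiar from the design of matched pairs \citep{miettinen}. Our guarantees are stated for $\Rd$ and remain true with $\Rm$ in its place. We write $R^2$ when either may be used.

A \emph{stratum} is a set of subjects with the same value of $\bZ$. For a fixed design, expectations refer to the empirical distribution of $(\bX,\bZ)$. If stratum $S_j$ has $n_j$ subjects and subject $i$ has outcome density $p_i$, this gives
\begin{equation}\label{eq:fixed}
n\Rd=\sum_j\frac1{n_j}\sum_{i,k\in S_j}r^2(p_i,p_k).
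\end{equation}

One more quantity is needed for the continuity correction. Let $\tau\in(0,1]$ satisfy $|A-B|\le\tau(A+B)$ almost everywhere, for almost every pair. The choice $\tau=1$ is always valid. For binary outcomes we may take $\tau=\tanh(\ell/2)$, where $\ell$ bounds the absolute log odds ratios within strata.

\section{Power and sample size}

\subsection{A review of exact conditional tests}

Let $\Lambda=\prod_i p(Y_i\mid\bX_i,\bZ_i)$ be the likelihood under the alternative for which the study is planned. The \emph{stratified permutation test} compares $\Lambda$ with the value $\Lambda^*$ obtained by permuting the outcomes uniformly within strata. If the distribution of $\bX$ given $\bZ$ is known, the \emph{conditional randomization test} \citep{candes} instead obtains $\Lambda^*$ by redrawing each $\bX_i$ from that distribution. Either test rejects when
\[
\PR^*(\Lambda^*>\Lambda)+U\,\PR^*(\Lambda^*=\Lambda)\le\alpha ,
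\]
where $\PR^*$ refers to the resampling. The \emph{tie-broken} test takes $U$ uniform on $(0,1)$, and the \emph{ordinary} test takes $U=1$. We denote their powers at the alternative by $q$ and $q^\circ$. Both have level $\alpha$ whenever $Y$ does not depend on $\bX$ given $\bZ$, whatever the effect of the adjustors. The tie-broken versions are the most powerful conditional tests \citep{lehmann,katsevich}.

With a canonical link, $\theta=\eta$, the permutation test rejects for large values of $\sum_i(\bX_i'\bbe)Y_i$. It depends on the direction of $\bbe$, but not on its size, on $\blam$, or on a common dispersion. For a single predictor, only the sign is needed. Special cases are the one-sided versions of Fisher's exact test, the exact Cochran--Mantel--Haenszel test, the exact trend test, and Pitman's test. Running both one-sided tests gives a two-sided test of level $2\alpha$ with at least the same power.

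\subsection{Proposed power and sample size calculations}\label{sec:recipe}

Let $\Phi$ be the standard normal distribution function and $z_\gamma=\Phi^{-1}(1-\gamma)$. For target power $q_*$, normal theory asks for a non-centrality parameter $\nu_0$. We use $\nu_*$ instead, where
\begin{equation}\label{eq:nu}
\nu_0:=(z_\alpha+z_{1-q_*})^2,\qquad \nu_*:=4z_\gamma^2,\qquad\gamma:=\sqrt{\alpha(1-q_*)}.
\end{equation}
That is, both error rates are replaced by their geometric mean. Table~\ref{tab:nu} compares the two constants. The calculation has four steps.

\begin{enumerate}
\item \textbf{Specify the effect}: Obtain a lower bound on $R^2$.
\item \textbf{Choose the error rates}: Fix $\alpha$ and $q_*$ with $\gamma\le0.107$, and compute $\nu_*$.
\item \textbf{Correct for ties}: If the ordinary test will be used, add $4\tau$ to $\nu_*$.
\item \textbf{Compute the sample size}: For a fixed design or a conditional randomization test, take $n\ge\nu_*/R^2$. For a permutation test under random sampling, take $n\ge(\nu_*+1.39\sum_jR_j^2)/R^2$, where $R_j^2$ is the effect size in stratum $j$. With no adjustors, $n\ge1+\nu_*/R^2$ is enough.
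\end{enumerate}

\begin{table}[ht]
\centering
\caption{The normal-theory constant $\nu_0$ and the guaranteed constant $\nu_*$. The last column, $8\log\{1/(2\gamma)\}$, is the constant obtained if only the Hellinger affinity is used in the proof.}
\label{tab:nu}
\smallskip
\begin{tabular}{cccccc}
\toprule
One-sided $\alpha$ & Power $q_*$ & $\nu_0$ & $\nu_*$ & $\nu_*/\nu_0$ & Hellinger\\
\midrule
0.025 & 0.80 & 7.85 & 8.65 & 1.10 & 15.65\\
0.025 & 0.90 & 10.51 & 10.82 & 1.03 & 18.42\\
0.025 & 0.975 & 15.37 & 15.37 & 1 & 23.97\\
0.05 & 0.80 & 6.18 & 6.57 & 1.06 & 12.88\\
0.05 & 0.90 & 8.56 & 8.65 & 1.01 & 15.65\\
0.05 & 0.95 & 10.82 & 10.82 & 1 & 18.42\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Connection to linear regression}

Consider a linear model with two equal arms and Cohen's effect size $d$. Then $\Rm=d^2/(4+2d^2)$, and our formula gives $n=4\nu_*/d^2+2\nu_*$. The textbook value is $4\nu_0/d^2$.

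The agreement extends to other GLMs. Suppose there are finitely many strata, each with its own intercept, and $\bX$ is bounded. As $\bbe$ shrinks to zero along a fixed direction,
\begin{equation}\label{eq:local}
\Rm/f^2\to1\qquad\text{and}\qquad\Rd/f^2\to1,
\end{equation}
however strong the adjustors are (Supplementary Text~\ref{app:deriv}). In the setting where the usual approximation is justified, the relative cost of the guarantee is therefore only $\nu_*/\nu_0$.

\section{Finite-sample guarantees}

\subsection{Lower bounds on power}

Our bounds use the decreasing function
\[
\Psi(y):=\max\bigl\{e^{-y},\,2\Phi(-\sqrt y)\bigr\},\qquad y\ge0,
\]
which equals $2\Phi(-\sqrt y)$ for $y\ge1.54$. We say that a conditional test \emph{attains} $\nu$ if, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:attain}
2\sqrt{\alpha(1-q)}\le\Psi(\nu/4),\qquad\text{and}\qquad 2\sqrt{\alpha(1-q^\circ)}\le\Psi(\nu/4-\tau)\ \text{ if }\nu\ge4\tau .
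\end{equation}
For comparison, in a normal shift experiment with non-centrality parameter $\nu$, the best test has $2\sqrt{\alpha(1-q)}=2\Phi(-\sqrt{\nu}/2)$ when its two error rates are equal.

We can now state the main result. It holds for any conditional density $p(y\mid\bX,\bZ)$, as do the next two theorems.

\begin{theorem}\label{thm:fixed}
For every fixed design, the stratified permutation test attains $\nu=n\Rd$. In particular,
\[
\sqrt{\alpha(1-q)}\le\Phi\bigl(-\tfrac12\sqrt{nR^2}\bigr)\qquad\text{whenever } nR^2\ge6.16 .
\]
\end{theorem}

The theorem puts no restriction on the link, the coefficients, or the predictors. Events may be rare, a few subjects may carry most of the signal, and there may be any number of strata of any sizes. These features affect the bound only through $R^2$. So although skewness changes the exact power, one does not need to know it in order to guarantee power.

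Under random sampling the realized design varies from study to study. This costs a bounded number of subjects per stratum.

\begin{theorem}\label{thm:random}
Suppose the $n$ subjects are independent and identically distributed, and $\bZ$ takes $J$ values with probabilities $\pi_1,\dots,\pi_J$. Let $R_j^2$ be the mean of $r^2(p,\tilde p)$ in stratum $j$. The stratified permutation test attains
\[
\nu=\sum_{j=1}^J(n\pi_j-\log4)_+\,R_j^2 .
\]
If $J=1$, it attains $\nu=(n-1)\Rd$.
\end{theorem}

When the predictors are assigned by a known mechanism, the adjustors can be continuous and of any dimension.

\begin{theorem}\label{thm:crt}
Suppose the $n$ subjects are independent and identically distributed, and the distribution of $\bX$ given $\bZ$ is known. For arbitrary $\bZ$, the conditional randomization test attains $\nu=n\Rd$.
\end{theorem}

These theorems justify the calculation in Section~\ref{sec:recipe}.

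\begin{corollary}\label{cor:n}
Let $\gamma\le0.107$. If a test attains $\nu\ge\nu_*$, then $q\ge q_*$. If it attains $\nu\ge\nu_*+4\tau$, then $q^\circ\ge q_*$.
\end{corollary}

The simplest case is a closed-form guarantee for comparing two proportions.

\begin{corollary}\label{cor:fisher}
Let $\gamma\le0.107$. Two groups have sizes $n_0,n_1$ and risks $\mu_0\ne\mu_1$. The ordinary one-sided Fisher exact test of level $\alpha$, in the direction of the effect, has power at least $q_*$ whenever
\[
\frac{2n_0n_1}{n_0+n_1}\ \ge\ \nu_*\,\frac{\mu_0(1-\mu_1)+\mu_1(1-\mu_0)}{(\mu_1-\mu_0)^2}+\frac4{|\mu_1-\mu_0|}.
\]
For the tie-broken test, the last term can be dropped.
\end{corollary}

The argument also gives an inequality for two simple hypotheses, in terms of the total variation distance.

\begin{corollary}\label{cor:tv}
For any densities $p_1,\dots,p_n$ and $\tilde p_1,\dots,\tilde p_n$,
\[
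1-\mathrm{TV}\Bigl(\bigotimes_ip_i,\bigotimes_i\tilde p_i\Bigr)\le\Psi\Bigl(\frac12\sum_ir^2(p_i,\tilde p_i)\Bigr).
\]
For each value $y\ge1.54$ of the argument of $\Psi$, equality is approached by many small normal shifts.
\end{corollary}

\subsection{Limits to improvement}

We next ask whether a smaller constant would do, perhaps with a different test.

\begin{theorem}\label{thm:sharp}
Fix $0<\alpha<q_*<1$. Suppose that in every fixed-design logistic regression with an intercept and one binary predictor, $nR^2\ge\nu$ implies that some level $\alpha$ test has power at least $q_*$. Then $\nu\ge\nu_0$. If $\alpha\neq1-q_*$, then $\nu>\nu_0$.
\end{theorem}

For $\gamma\le0.107$, the normal-theory formula $n=\nu_0/R^2$ is therefore valid for all fixed designs exactly when the two error rates are equal, and it is then optimal. For unequal rates, the best constant lies in $(\nu_0,\nu_*]$. Table~\ref{tab:nu} shows that this interval is short at conventional levels.

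The next result applies to each design separately. It shows that a sample size of order $1/\Rd$ is always necessary.

\begin{theorem}\label{thm:converse}
In the setting of Theorem~\ref{thm:fixed} or~\ref{thm:random}, consider a GLM with a separate intercept for each stratum. Every level $\alpha$ test of $\bbe=0$ has power at most $\alpha+\sqrt{n\Rd}$.
\end{theorem}

It follows that a change of effect size was unavoidable.

\begin{corollary}\label{cor:fail}
Let $\tilde f^2$ be any one of $f^2$, $f_\phi^2$, and $f_R^2$, and let $C>0$. There are logistic regressions with an intercept and one binary predictor in which, with $n=\lceil C/\tilde f^2\rceil$ randomly sampled subjects, the greatest power of a level $\alpha$ test is arbitrarily close to $\alpha$.
\end{corollary}

These examples have large coefficients, so they do not conflict with the local results of \citet{cochran}. All results of this section are proved in Supplementary Text~\ref{app:proofs}.

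\section{Case study}

\citet{cochran} relate education to receipt of mental health treatment in 5185 adults with major depression. Their four education groups have 1449, 1877, 1362, and 497 members. Their unadjusted estimates imply treatment probabilities of about $0.714$, $0.673$, $0.573$, and $0.575$. Taking these as population values in \eqref{eq:Rm} gives $R^2=0.01465$, close to their $f^2=0.0149$.

Suppose a new random sample is planned to confirm this pattern, using the fitted log odds as scores, with one-sided $\alpha=0.025$ and $90\%$ power. The normal approximation for this contrast suggests $\nu_0/f^2\approx706$ subjects. Theorem~\ref{thm:random} guarantees the power of the tie-broken test with 740 subjects. For the ordinary test we may take $\tau=0.301$, and 822 subjects suffice. The figure of 740 remains valid under any other distribution of education, baseline rate, or positive multiple of the log odds ratios, provided $R^2$ is no smaller.

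\section{Conclusion}

We introduced a pairwise $R^2$ from which a sufficient sample size can be computed for any GLM. The result holds in finite samples and needs no further information about the predictors. Its constant is the normal-theory constant when the error rates are equal, and is close to it at conventional levels. For small effects the measure reduces to $f^2$, so it can be interpreted in the same way as existing effect sizes.

The results have limits. They concern exact conditional tests, not Wald tests. With several predictors, the test is directed at a planned contrast, and we do not treat the omnibus test. With a non-canonical link, or with conditional randomization, the statistic generally uses the planned coefficients. Its level does not depend on their being correct, but the power guarantee does. Continuous adjustors are covered only when the distribution of the predictors given the adjustors is known. Finally, for unequal error rates we have bounded the best constant on both sides but have not determined it.

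\newpage
\begin{center}
\large\bf Supplementary Text
\end{center}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Detailed derivations}\label{app:deriv}

\noindent\textbf{Derivation of $\Rm\le\Rd$.}
We have $\mu-\tilde\mu=\frac12\iint(y-\tilde y)(A-B)$. By Cauchy--Schwarz,
\[
(\mu-\tilde\mu)^2\le r^2\cdot\frac12\iint(y-\tilde y)^2(A+B)=r^2\,\{v+\tilde v+(\mu-\tilde\mu)^2\}.
\]
For binary outcomes, $A-B$ vanishes unless $y\ne\tilde y$. At each of the two remaining points, $|A-B|=|\mu-\tilde\mu|$ and $A+B=\mu(1-\tilde\mu)+\tilde\mu(1-\mu)$. This gives equality, and also the stated choice of $\tau$.

\bigskip
\noindent\textbf{Derivation of a mixture representation for a pair.}
For real $t$, put
\[
G(t):=\int p^{1/2+\ii t}\,\tilde p^{\,1/2-\ii t},
\]
with $0^{1/2\pm\ii t}=0$. For $0<\zeta<1$, define
\[
c_\zeta:=\sqrt{1-\zeta^2},\qquad \ell_\zeta:=\log\frac{1+\zeta}{1-\zeta},\qquad K_\zeta(t):=\frac{1-c_\zeta\cos(t\ell_\zeta)}{\zeta^2},
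\]
and set $c_1=0$ and $K_1\equiv1$. At a point where $|A-B|/(A+B)=\zeta$, we have $\sqrt{AB}=c_\zeta(A+B)/2$ and, if $\zeta<1$, $|\log(A/B)|=\ell_\zeta$. Also $|G(t)|^2=\iint A^{1/2+\ii t}B^{1/2-\ii t}$. Taking real parts and subtracting from $1=\iint(A+B)/2$ gives
\begin{equation}\label{eq:mix}
1-|G(t)|^2=\int K_\zeta(t)\,\Pi_{p,\tilde p}(d\zeta).
\end{equation}
Here $\Pi_{p,\tilde p}$ is the image, under the map $|A-B|/(A+B)$, of the measure with density $\frac12(A-B)^2/(A+B)$. It has total mass $r^2(p,\tilde p)$ and is carried by $(0,\tau]$. Since $K_\zeta(0)=1/(1+c_\zeta)\in[\frac12,1]$,
\begin{equation}\label{eq:hell}
r^2/2\le1-G(0)^2\le r^2 .
\end{equation}

\bigskip
\noindent\textbf{Derivation of \eqref{eq:local}.}
Fix $\blam$ and let $\bbe=\delta\bbe_*$ with $\delta\to0$. We assume that $g^{-1}$ is continuously differentiable, that the weight $w_{\bZ}$ at $\bbe=0$ is positive, and that $\E[\var(\bX'\bbe_*\mid\bZ)]>0$. Uniformly over pairs, $w=w_{\bZ}\{1+o(1)\}$, and the ratio in \eqref{eq:Rm} equals $\frac12w_{\bZ}(\eta-\tilde\eta)^2\{1+o(1)\}$. This ratio is a lower bound on $r^2$. By \eqref{eq:hell}, an upper bound is
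\[
-2\log G(0)^2=2\Bigl\{b(\theta)+b(\tilde\theta)-2b\Bigl(\frac{\theta+\tilde\theta}2\Bigr)\Bigr\}=\tfrac12w_{\bZ}(\eta-\tilde\eta)^2\{1+o(1)\}.
\]
Hence $\Rm$, $\Rd$, and $f^2$ all equal $\E[w_{\bZ}\var(\eta\mid\bZ)]\{1+o(1)\}$.

\section{Proof of theorems}\label{app:proofs}

The proof has three parts. We first bound the error rates by an average of complex Hellinger transforms against a Cauchy distribution. We then show that, among transforms controlled by the functions $K_\zeta$, the normal case is the worst. Last, we show that each conditional test has such a transform. Throughout, $T$ is a Cauchy variable with $\E[e^{\ii Tx}]=e^{-|x|/2}$.

Each of our tests conditions on some information $\mathcal C$. For the permutation test, $\mathcal C$ is the design together with the unordered outcomes in each stratum. For the randomization test, it is $(Y_i,\bZ_i)_{i\le n}$. Given $\mathcal C$, let $Q$ be the resampling distribution. The conditional distribution of the data under the alternative has a density $L$ with respect to $Q$, and $L$ is proportional to $\Lambda$. Define
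\[
M_{\mathcal C}(t):=\E_Q[L^{1/2+\ii t}],\qquad N(t):=\bigl(\E|M_{\mathcal C}(t)|^2\bigr)^{1/2},
\]
where the outer expectation is over $\mathcal C$ under the alternative.

\begin{lemma}\label{lem:fourier}
For every $\alpha\in(0,1)$ and $s>0$,
\[
2\sqrt{\alpha(1-q)}\le\E[N(T)],\qquad 2\sqrt{\alpha(1-q^\circ)}\le\E[N(T)]+\E[N(sT)].
\]
\end{lemma}

\begin{proof}
Fix $\mathcal C$ and let $q_{\mathcal C},q^\circ_{\mathcal C}$ be the conditional powers. Put $k=\inf\{x\ge0:Q(L>x)\le\alpha\}$, so that $Q(L>k)\le\alpha\le Q(L\ge k)$. Both tests reject when $L>k$. If $k=0$, both conditional powers are one. Suppose $k>0$, and let
\[
D_s:=\E_Q\bigl[\sqrt L\,e^{-s|\log(L/k)|/2}\bigr]=\E_T\bigl[k^{-\ii sT}M_{\mathcal C}(sT)\bigr]\le\E_T|M_{\mathcal C}(sT)| .
\]
Then $\sqrt k\,D_1=\E_Q[\min(k,L)]$ and $\sqrt k\,D_s\ge k\,Q(L=k)$.

The tie-broken test has size exactly $\alpha$ and accepts when $L<k$. Therefore
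\[
k\alpha+1-q_{\mathcal C}=\E_Q[\min(k,L)]=\sqrt k\,D_1 .
\]
For the ordinary test,
\[
k\alpha+1-q^\circ_{\mathcal C}\le k\,Q(L\ge k)+\E_Q[L;\,L\le k]\le\sqrt k\,(D_1+D_s).
\]
The inequality of arithmetic and geometric means now gives
\[
2\sqrt{\alpha(1-q_{\mathcal C})}\le\E_T|M_{\mathcal C}(T)|,\qquad
2\sqrt{\alpha(1-q^\circ_{\mathcal C})}\le\E_T|M_{\mathcal C}(T)|+\E_T|M_{\mathcal C}(sT)| .
\]
These bounds also hold when $k=0$. Take $L^2$ norms over $\mathcal C$ and apply Minkowski's integral inequality.
\end{proof}

The next two lemmas use a classical change of angle. For $0\le c<1$ and $\zeta=\sqrt{1-c^2}$, the relation $\tan(\varphi/2)=\sqrt{(1+c)/(1-c)}\,\tan(u/2)$ is a bijection of $(-\pi,\pi)$. It satisfies
\begin{equation}\label{eq:kepler}
\cos\varphi=\frac{\cos u-c}{1-c\cos u},\qquad
\kappa:=\frac1{1+c\cos\varphi}=\frac{1-c\cos u}{\zeta^2},\qquad
d\varphi=\frac{\zeta\,du}{1-c\cos u}.
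\end{equation}
For $0\le c\le1$ and $y\ge0$, define
\[
F(c,y):=\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Bigl(-\frac y{1+c\cos\varphi}\Bigr)d\varphi .
\]
In polar coordinates, $F(c,y)$ is the probability that $\frac{1+c}2V_1^2+\frac{1-c}2V_2^2>y$, for independent standard normal $V_1,V_2$. Angular integrals of this kind are used in communication theory \citep{pawula,craig}. The next lemma is a two-variable case of the extremal problem for Gaussian quadratic forms studied by \citet{szekely}, whose threshold $1.536\ldots$ is the one that appears here. We give a direct proof.

\begin{lemma}\label{lem:two}
We have $F(c,y)\le\Psi(y)$ for all $c\in[0,1]$ and $y\ge0$. Moreover, $\Psi(y)=2\Phi(-\sqrt y)$ for $y\ge1.54$.
\end{lemma}

\begin{proof}
The function $F$ is continuous in $c$, with $F(0,y)=e^{-y}$ and $F(1,y)=2\Phi(-\sqrt y)$. We show that its maximum is at an endpoint. Let $y>0$, $0<c<1$, and $x=yc/(1-c^2)$. Differentiating and then using \eqref{eq:kepler},
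\[
\frac{\partial F}{\partial c}=\frac{y\,e^{-y/\zeta^2}}{2\pi\zeta^3}\int_{-\pi}^{\pi}(\cos u-c)e^{x\cos u}du=\frac{y\,e^{-y/\zeta^2}}{\zeta^3}\{I_1(x)-cI_0(x)\},
\]
where $I_0,I_1$ are modified Bessel functions. We have $0<I_1/I_0<1$, and $a\mapsto a/(1-a^2)$ increases on $(0,1)$. So the derivative has the sign of $W(x)-1/y$, where
\[
W(x):=\frac{I_0(x)I_1(x)}{x\{I_0(x)^2-I_1(x)^2\}} .
\]
The product formula for Bessel functions \citep[equation 10.31.3]{olver} gives
\[
I_0^2-I_1^2=\sum_{k\ge0}a_kx^{2k},\qquad\frac{I_0I_1}x=\sum_{k\ge0}\frac{2k+1}{2k+2}\,a_kx^{2k},\qquad a_k=\frac{(2k)!}{4^k(k!)^4(k+1)} .
\]
Thus $W(x)$ is the mean of $(2k+1)/(2k+2)$ under weights proportional to $a_kx^{2k}$. Its derivative in $\log x$ is the covariance of this increasing sequence with $2k$, which is positive. Since $x$ increases with $c$, the derivative $\partial F/\partial c$ changes sign at most once, and only from negative to positive. This proves the first claim.

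For the second, $e^yF(1,y)$ is convex in $y$ and equals one at $y=0$. It exceeds one at $y=1.54$, because $2\Phi(-\sqrt{1.54})>0.2145>e^{-1.54}$. Hence it exceeds one for all larger $y$.
\end{proof}

The following comparison is the central step.

\begin{lemma}\label{lem:compare}
Let $\Pi$ be a measure on $(0,\tau]$ with finite mass $\nu$, and let
\[
\mathcal E_\Pi(t):=\exp\Bigl\{-\frac14\int K_\zeta(t)\,\Pi(d\zeta)\Bigr\}.
\]
Then $\E[\mathcal E_\Pi(T)]\le\Psi(\nu/4)$. If $\nu\ge4\tau$, then also
\[
\limsup_{s\to\infty}\ \E[\mathcal E_\Pi(T)+\mathcal E_\Pi(sT)]\le\Psi(\nu/4-\tau).
\]
\end{lemma}

\begin{proof}
The case $\nu=0$ is trivial. Otherwise put $y=\nu/4$ and $\bar\Pi=\Pi/\nu$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\mathcal E_\Pi(t)\le\int e^{-yK_\zeta(t)}\,\bar\Pi(d\zeta).
\end{equation}
Fix $\zeta<1$, and write $c=c_\zeta$ and $\varrho=e^{-\ell_\zeta/2}$. The angle $u=sT\ell_\zeta$, taken modulo $2\pi$, has Fourier coefficients $\varrho^{s|k|}$. Its density is therefore the Poisson kernel
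\[
\frac1{2\pi}\,\frac{1-\varrho^{2s}}{1+\varrho^{2s}-2\varrho^s\cos u}.
\]
We have $(1-\varrho^2)/(1+\varrho^2)=\zeta$ and $2\varrho/(1+\varrho^2)=c$. So at $s=1$ the density is $\zeta/\{2\pi(1-c\cos u)\}$. By \eqref{eq:kepler}, the corresponding angle $\varphi$ is uniform and $K_\zeta(T)=\kappa$. Hence
\begin{equation}\label{eq:one}
\E\bigl[e^{-yK_\zeta(T)}\bigr]=F(c,y).
\end{equation}
As $s\to\infty$, the density tends uniformly to $1/(2\pi)$. Since $du=\zeta\kappa\,d\varphi$,
\begin{equation}\label{eq:inf}
\lim_{s\to\infty}\E\bigl[e^{-yK_\zeta(sT)}\bigr]=\frac1{2\pi}\int_{-\pi}^{\pi}\zeta\kappa\,e^{-y\kappa}\,d\varphi .
\end{equation}
Both identities also hold for $\zeta=1$, where $c=0$ and $\kappa=1$.

The first claim follows from \eqref{eq:jensen}, \eqref{eq:one}, and Lemma~\ref{lem:two}. For the second, $1+\zeta\kappa\le e^{\tau\kappa}$ shows that the sum of \eqref{eq:one} and \eqref{eq:inf} is at most $F(c,y-\tau)\le\Psi(y-\tau)$. Integrate over $\bar\Pi$, using \eqref{eq:jensen} and dominated convergence.
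\end{proof}

Together, Lemmas~\ref{lem:fourier} and~\ref{lem:compare} show that a test attains $\nu$ as soon as
\begin{equation}\label{eq:goal}
N(t)\le\mathcal E_\Pi(t)\ \text{ for all }t,\quad\text{for some measure $\Pi$ on $(0,\tau]$ of mass }\nu .
\end{equation}
If we used only $N(t)\le N(0)\le e^{-\nu/8}$, we would get the last column of Table~\ref{tab:nu}.

To verify \eqref{eq:goal} for permutation tests, we express $N$ through permanents. A similar identity underlies the study of permutation mixtures by \citet{han}. We then use the inequality of \citet{carlen}: for every complex $m\times m$ matrix $(g_{ik})$,
\begin{equation}\label{eq:cll}
\frac{|\per(g_{ik})|}{m!}\le\prod_{i=1}^m\Bigl(\frac1m\sum_{k=1}^m|g_{ik}|^2\Bigr)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:per}
For a fixed design, let $G_{ik}(t)=\int p_i^{1/2+\ii t}p_k^{1/2-\ii t}$. The stratified permutation test has
\[
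N(t)^2=\prod_j\frac{\per\,(G_{ik}(t))_{i,k\in S_j}}{n_j!}.
\]
\end{lemma}

\begin{proof}
Let $\operatorname{av}_\sigma$ denote the average over permutations that preserve the strata. Write $\Lambda(y)=\prod_ip_i(y_i)$ and $\bar\Lambda(y)=\operatorname{av}_\sigma\Lambda(\sigma y)$. Then $L=\Lambda/\bar\Lambda$ and
\[
|M_{\mathcal C}(t)|^2=\bigl|\operatorname{av}_\sigma\Lambda(\sigma y)^{1/2+\ii t}\bigr|^2\big/\bar\Lambda(y).
\]
This function and the product dominating measure are invariant under the permutations. So its expectation under the density $\Lambda$ equals its expectation under $\bar\Lambda$. The numerator vanishes wherever $\bar\Lambda$ does. Expanding the square and using invariance again,
\begin{align*}
N(t)^2&=\int\bigl|\operatorname{av}_\sigma\Lambda(\sigma y)^{1/2+\ii t}\bigr|^2
=\operatorname{av}_\sigma\int\Lambda(y)^{1/2+\ii t}\Lambda(\sigma y)^{1/2-\ii t}\\
&=\operatorname{av}_\sigma\prod_iG_{i\sigma(i)}(t).
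\end{align*}
The last average factors over the strata.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fixed}}]
By Lemma~\ref{lem:per}, inequality \eqref{eq:cll}, and $x\le e^{x-1}$,
\[
N(t)^2\le\exp\Bigl\{-\frac12\sum_j\frac1{n_j}\sum_{i,k\in S_j}\bigl(1-|G_{ik}(t)|^2\bigr)\Bigr\}.
\]
By \eqref{eq:mix}, the right side is $\mathcal E_\Pi(t)^2$ for $\Pi=\sum_jn_j^{-1}\sum_{i,k\in S_j}\Pi_{p_i,p_k}$. This measure has mass $n\Rd$ by \eqref{eq:fixed}, which proves \eqref{eq:goal}. The final statement follows from Lemma~\ref{lem:two} and the monotonicity of $\Psi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:random}}]
Fix $t$ and a stratum. Let $h_m$ be the expectation of $\per(G_{ik})/m!$ for $m$ independent subjects from that stratum, with $h_0=1$.

The function $\xi=p(\cdot\mid\bX,\bZ)^{1/2+\ii t}$ is a random unit vector in $L^2$. So $S=\E[\xi\xi^*]$ is a positive operator of trace one. By independence, a cycle of length $k$ contributes
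\[
\E[G_{12}G_{23}\cdots G_{k1}]=\tr(S^k).
\]
Put $x=\{\tr(S^2)\}^{1/2}=(\E|G_{12}|^2)^{1/2}\le1$. The eigenvalues of $S$ are nonnegative, so $0\le\tr(S^k)\le x^k$ for $k\ge2$. Splitting off the cycle that contains the first subject gives
\[
m\,h_m=\sum_{k=1}^m\tr(S^k)\,h_{m-k}.
\]
In particular, $0\le h_m\le1$.

Let $\omega=(1+x^2)/2$, so that $x\le\omega\le1$. We claim that $h_m\le\omega^{m-1}$ for all $m\ge0$. This is clear for $m\le1$. For $m\ge2$, use induction. The terms $k=1$ and $k=m$ sum to at most $\omega^{m-2}+x^2\omega^{m-2}=2\omega^{m-1}$. Each of the other $m-2$ terms is at most $x^k\omega^{m-k-1}\le\omega^{m-1}$. This proves the claim.

Now restore the stratum index. By \eqref{eq:mix},
\[
\omega_j=1-d_j/2,\qquad d_j=\int K_\zeta(t)\,\Pi_j(d\zeta)\in[0,1],
\]
where $\Pi_j$ is the mean of $\Pi_{p,\tilde p}$ in stratum $j$ and has mass $R_j^2$. Let $\mathcal J=\{j:n\pi_j>\log4\}$. Average Lemma~\ref{lem:per} over the predictors and then over the multinomial stratum sizes, bounding the factors outside $\mathcal J$ by one. This gives
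\[
N(t)^2\le\E\prod_{j\in\mathcal J}\omega_j^{\,n_j-1}
=\Bigl(1-\frac12\sum_{j\in\mathcal J}\pi_jd_j\Bigr)^n\prod_{j\in\mathcal J}\frac1{1-d_j/2}.
\]
By convexity, $2^{-d}\le1-d/2$ on $[0,1]$. Therefore
\[
N(t)^2\le\exp\Bigl\{-\frac12\sum_{j\in\mathcal J}(n\pi_j-\log4)\,d_j\Bigr\},
\]
which is \eqref{eq:goal} with $\Pi=\sum_j(n\pi_j-\log4)_+\Pi_j$. If $J=1$, then $N(t)^2\le\omega_1^{n-1}\le e^{-(n-1)d_1/2}$, and we may take $\Pi=(n-1)\Pi_1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:crt}}]
Let $\bar p(y\mid\bZ)=\E[p(y\mid\bX,\bZ)\mid\bZ]$. Then $L=\prod_ip(Y_i\mid\bX_i,\bZ_i)/\bar p(Y_i\mid\bZ_i)$, and $M_{\mathcal C}$ factors over subjects. Under the alternative, $Y_i$ has density $\bar p(\cdot\mid\bZ_i)$ given $\bZ_i$. Hence
\[
N(t)^2=\Bigl(\E\int\bigl|\E[p(y\mid\bX,\bZ)^{1/2+\ii t}\mid\bZ]\bigr|^2\Bigr)^n=\bigl(\E[\operatorname{Re}G(t)]\bigr)^n,
\]
where $G$ is computed from the random pair $(p,\tilde p)$. The base is nonnegative, and $\operatorname{Re}G\le1-\frac12(1-|G|^2)$. Thus
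\[
N(t)^2\le\exp\Bigl\{-\frac n2\,\E\bigl[1-|G(t)|^2\bigr]\Bigr\}.
\]
This is \eqref{eq:goal} with $\Pi=n\,\E[\Pi_{p,\tilde p}]$, which has mass $n\Rd$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{cor:n}--\ref{cor:tv}}]
If $\gamma\le0.107$, then $z_\gamma^2>1.54$. So $\Psi(\nu_*/4)=2\gamma=2\sqrt{\alpha(1-q_*)}$, and Corollary~\ref{cor:n} follows from \eqref{eq:attain}.

For Corollary~\ref{cor:fisher}, put $D=\mu_0(1-\mu_1)+\mu_1(1-\mu_0)$. Then
\[
nR^2=\frac{2n_0n_1}{n_0+n_1}\,\frac{(\mu_1-\mu_0)^2}{D},\qquad\tau=\frac{|\mu_1-\mu_0|}{D}.
\]
The stated condition is $nR^2\ge\nu_*+4\tau$. Without its last term, it is $nR^2\ge\nu_*$.

For Corollary~\ref{cor:tv}, let $P,\tilde P$ be the product densities, and let $G_i$ be the transform of $(p_i,\tilde p_i)$. Then
\[
1-\mathrm{TV}=\int\min(P,\tilde P)=\int\sqrt{P\tilde P}\,e^{-|\log(P/\tilde P)|/2}=\E\prod_iG_i(T).
\]
Since $|G_i|\le\exp\{-\frac12(1-|G_i|^2)\}$, Lemma~\ref{lem:compare} applies with $\Pi=2\sum_i\Pi_{p_i,\tilde p_i}$ and $\tau=1$. For $n$ unit-variance normal shifts of size $2\sqrt{y/n}$, the left side is $2\Phi(-\sqrt y)$. The moment bound and \eqref{eq:hell} give $\frac12\sum_ir_i^2\to y$ as $n\to\infty$.
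\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
Fix distinct $e_0,e_1>0$. Take $m$ exposed subjects with risk $e_1/m$ and $m^2$ unexposed subjects with risk $e_0/m$. As $m\to\infty$,
\[
nR^2\to V(e_0,e_1):=\frac{2(e_0-e_1)^2}{e_0+e_1}.
\]
A level $\alpha$ test must have size at most $\alpha$ when all risks equal $e_0/m$. For this null point against the alternative, the number of events among the exposed is sufficient. It converges in total variation to a Poisson variable with mean $e_0$ or $e_1$. So the limiting power is at most that of the Neyman--Pearson test between these Poisson distributions.

Let $\Gamma_k(z)$ be the $\Phi(z)$ quantile of the gamma distribution with integer shape $k$ and unit scale. A Poisson variable with mean $\Gamma_k(z)$ is at least $k$ with probability $\Phi(z)$. The Cornish--Fisher expansion for this distribution is
\[
\Gamma_k(z)=k+z\sqrt k+(z^2-1)/3+O(k^{-1/2}).
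\]
Write $z_0=z_\alpha$ and $z_1=z_{1-q_*}$, so that $z_0+z_1>0$. For $\varepsilon=\pm1$, choose $e_0=\Gamma_k(\varepsilon z_0)$ and $e_1=\Gamma_k(-\varepsilon z_1)$. The Neyman--Pearson test rejects for counts below $k$ if $\varepsilon=1$, and for counts of at least $k$ if $\varepsilon=-1$. It has size exactly $\alpha$ and power exactly $q_*$.

Moving $e_1$ slightly toward $e_0$ makes this power strictly less than $q_*$ and changes $V$ arbitrarily little. The hypothesis of the theorem therefore forces $\nu\ge V(e_0,e_1)$. By the expansion,
\begin{align*}
(e_0-e_1)^2&=k\nu_0\Bigl\{1+\frac{2\varepsilon(z_0-z_1)}{3\sqrt k}+O(k^{-1})\Bigr\},\\
e_0+e_1&=2k\Bigl\{1+\frac{\varepsilon(z_0-z_1)}{2\sqrt k}+O(k^{-1})\Bigr\}.
\end{align*}
Hence
\[
\nu\ge\nu_0\Bigl\{1+\frac{\varepsilon(z_0-z_1)}{6\sqrt k}+O(k^{-1})\Bigr\}.
\]
Letting $k\to\infty$ gives $\nu\ge\nu_0$. If $z_0\ne z_1$, take $\varepsilon$ to be the sign of $z_0-z_1$ and fix a large $k$. This gives $\nu>\nu_0$.
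\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:converse}}]
In each stratum $j$, choose a predictor value $x_j$ such that the mean of $r^2$ between a subject of that stratum and a subject with predictor $x_j$ is at most $R_j^2$. Such a value exists because $R_j^2$ is the average of these means. Give every subject in stratum $j$ the outcome density belonging to $x_j$. Since each stratum has its own intercept, this is a point of the null hypothesis.

Given the design, let $H_i$ be the Hellinger affinity between the null and alternative densities of subject $i$. The conditional total variation distance is at most
\[
\Bigl(1-\prod_iH_i^2\Bigr)^{1/2}\le\Bigl\{\sum_i(1-H_i^2)\Bigr\}^{1/2}.
\]
By \eqref{eq:hell} and Jensen's inequality, its expectation is at most $\sqrt{n\Rd}$. Power cannot exceed size by more than this.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:fail}}]
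By Theorem~\ref{thm:converse}, it suffices to find models with $R^2\to0$ and $R^2/\tilde f^2\to0$. Let $\pi=\PR(X=1)$, and let $\mu_0,\mu_1$ be the risks, $w_x=\mu_x(1-\mu_x)$ the weights, and $\beta$ the log odds ratio. In both examples below, $\epsilon\to0$ and $\beta\sim\log(1/\epsilon)$.

First take $\pi=1/2$, $\mu_0=\epsilon^2$, and $\mu_1=\epsilon$. Then $R^2\sim\epsilon/2$, whereas $f_\phi^2\sim\epsilon\beta^2/8$. Also $g(\mu_1)-\eta_z=\beta w_0/(w_0+w_1)\to0$, so $g^{-1}(\eta_z)\sim\epsilon$ and
\[
f_R^2\ge\frac{\{\mu_0-g^{-1}(\eta_z)\}^2}{2w_0}\to\frac12 .
\]
This settles $f_\phi^2$ and $f_R^2$. Next take $\pi=\mu_0=\epsilon$ and $\mu_1=1/2$. Then $R^2\sim\epsilon$, whereas
\[
f^2=\beta^2\Bigl\{\frac1{\pi w_1}+\frac1{(1-\pi)w_0}\Bigr\}^{-1}\sim\frac{\epsilon\beta^2}5 .\qedhere
\]
\end{proof}

\end{document}
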